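\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\renewcommand{\vec}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ColSpan}{ColSpan}
\newcommand{\rP}{r_{\mathrm{PAT}}}
\newcommand{\rD}{r_{\mathrm{D}}}
\newcommand{\rB}{r_{\mathrm{BR}}}

\begin{document}
\title{Rank Reduction in Bimatrix Games Under Diagonal Scaling and Under Best-Response Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rank Reduction Under Scaling and Best-Response Equivalence}
\institute{}
\maketitle

\begin{abstract}
Positive affine transformations are known to reduce some bimatrix games to zero-sum or rank-1 games. In this paper, we treat two wider equivalences: diagonal scaling of the payoff matrices, and equality of the best response correspondences. We first recognize the games that can be scaled to a zero-sum game in $O(mn)$ arithmetic operations. For every fixed $k$, we then decide in polynomial time whether a game can be scaled to rank at most $k$, and whether a nondegenerate game is best-response equivalent to a game of rank at most $k$. For arbitrary games, the last problem is polynomial for $k=0$ and NP-hard for every $k\geq1$. Nevertheless, we compute in polynomial time an exact Nash equilibrium of every rational game that is equivalent, in either sense, to a game of rank at most one.
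\end{abstract}

\section{Introduction}
Bimatrix games are the basic model of strategic interaction between two players. Each such game has a Nash equilibrium (NE) \cite{nash}, but finding one is PPAD-complete \cite{cdt}. It is therefore useful to identify classes of games that can be solved efficiently, and to detect when a given game is a member of such a class in disguise.

Kannan and Theobald \cite{kt} graded games by their \emph{rank}, which is the rank of the sum of the two payoff matrices. Games of rank $0$ are zero-sum and are solved by linear programming. Adsul et al.\ \cite{adsul} solved games of rank $1$ in polynomial time, while Mehta \cite{mehta} showed that rank $3$ is PPAD-hard.

The rank can change under transformations that preserve the equilibria, and the algorithmic work on this has concentrated on positive affine transformations (PATs). Moulin and Vial \cite{mv} characterized the games that a PAT makes zero-sum, and Kontogiannis and Spirakis \cite{ks} recognized them in polynomial time. The main result of Pi, Heyman and Gupta \cite{phg} is a characterization that can be tested in $O(mn)$ operations for an $m\times n$ game. Heyman \cite{heyman} treated PATs of rank-1 games, and Heyman and Gupta \cite{hg} computed the least rank that a PAT can attain.

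Much less is known about wider equivalences. Pi, Heyman and Gupta \cite{phg} observed that one may also scale a player's payoffs by a factor that depends on the opponent's action. Their linear program for approximate equilibria detects whether such a scaling makes the game zero-sum, but it does not address higher rank. In another direction, one may ask only that the best responses be preserved. This equivalence was studied by Rosenthal \cite{rosenthal}, Morris and Ui \cite{mu}, and Tewolde and Conitzer \cite{tc}. Heyman and Gupta \cite{hg} left rank reduction under it as an open problem.

In our work, we extend rank reduction to both equivalences. For games with rational payoffs, we prove the following.
\begin{enumerate}
\item The $O(mn)$ bound of \cite{phg} holds for the larger class of games that can be scaled to a zero-sum game (Theorem~\ref{thm:linear}).
\item For every fixed $k$, a scaling of rank at most $k$ is found in polynomial time whenever one exists (Theorem~\ref{thm:scale}). The problem is NP-hard if $k$ is part of the input (Theorem~\ref{thm:hard}).
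\item Best-response equivalence to a game of rank at most $k$ is decidable in polynomial time for all games if $k=0$ (Theorem~\ref{thm:br0}), and for nondegenerate games if $k$ is fixed (Theorem~\ref{thm:brk}). For arbitrary games it is NP-hard for every $k\geq1$ (Theorem~\ref{thm:hard}).
\item If a game, degenerate or not, is equivalent in either sense to a game of rank at most $1$, then an exact NE is found in polynomial time (Theorem~\ref{thm:solve}). The equivalent game need not be supplied.
\end{enumerate}
Each of the two classes in the last item contains $n\times n$ games whose rank stays at least $n-4$ under every PAT.

A PAT has essentially one multiplicative parameter, so the earlier work could use matrix pencils. Our problems have one parameter for every row and every column of a matrix. The main step is to show that a bounded number of these parameters suffice to make the rank condition linear in the remaining ones (Theorem~\ref{thm:charts}). The closest result we know of is due to Tun\c{c}el, Vavasis and Xu \cite{tvx}. They split a symmetric matrix into a diagonal matrix and a positive semidefinite matrix of fixed rank in polynomial time, and they prove hardness when the rank is not fixed.

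\subsection{Notation}
Vectors are columns and appear in bold, and inequalities between them hold entrywise. We write $\vec 1$ for an all-ones vector, $\vec e_i$ for a unit vector, $[n]$ for $\{1,\dots,n\}$, and $\Delta_n$ for the probability simplex in $\R^n$. The diagonal matrix with diagonal $\vec x$ is $D_{\vec x}$. A matrix $A$ has entries $a_{ij}$, rows $A_{(i)}$, columns $A^{(j)}$, submatrices $A_{I,J}$, and column space $\ColSpan(A)$. An empty matrix has rank $0$, and the $0\times0$ determinant is $1$. Inputs to algorithms are rational, and polynomial time refers to their bit length.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} defines the equivalences and states the results that we import. Sections~\ref{sec:linear} and~\ref{sec:scale} treat scaling to rank $0$ and to fixed rank, and Section~\ref{sec:br} treats best-response equivalence. We compute equilibria in Section~\ref{sec:solve} and prove the hardness results in Section~\ref{sec:hard}. The polyhedral lemmas used from Section~\ref{sec:br} onward are proved in Appendix~\ref{sec:aux}.

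\section{Preliminaries}\label{sec:prelim}
A bimatrix game is a pair $(A,B)$ of $m\times n$ matrices, and its rank is $\rank(A+B)$. The pure best responses of player~1 to $\vec q\in\Delta_n$ form the set
\[
\beta_A(\vec q)=\{i\in[m]:(A\vec q)_i=\textstyle\max_l(A\vec q)_l\}.
\]
The \emph{region} of row $i$ is the polytope $R_i=\{\vec q\in\Delta_n:i\in\beta_A(\vec q)\}$. Every notion defined for $A$ applies to player~2 through $B^\T$.

\begin{definition}[Equilibria]
A pair $(\vec p,\vec q)\in\Delta_m\times\Delta_n$ is an $\varepsilon$-well-supported Nash equilibrium ($\varepsilon$-WSNE) if $p_i>0$ implies $(A\vec q)_i\geq\max_l(A\vec q)_l-\varepsilon$, and $q_j>0$ implies $(B^\T\vec p)_j\geq\max_l(B^\T\vec p)_l-\varepsilon$. An NE is a $0$-WSNE.
\end{definition}

A game is \emph{nondegenerate} if no mixed strategy has more pure best responses than the size of its support \cite{vs}.

\subsection{Equivalent Games}
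\begin{definition}[Scaling]
A scaling of $(A,B)$ is a game
\[
(AD_{\vec y}+\vec 1\vec u^\T,\ D_{\vec x}B+\vec v\vec 1^\T)
\]
with $\vec x,\vec y>\vec 0$ and arbitrary real $\vec u,\vec v$. It is a PAT if $\vec x$ and $\vec y$ are both multiples of $\vec 1$.
\end{definition}

\begin{definition}[Best-response equivalence]
We write $A\sim A'$ if $\beta_A=\beta_{A'}$ on $\Delta_n$. Games $(A,B)$ and $(A',B')$ are best-response equivalent if $A\sim A'$ and $B^\T\sim B'^\T$.
\end{definition}

Best-response equivalent games have the same NE. The NE of a scaling correspond to those of the game by reweighting the probabilities \cite{phg}. We denote by $\rP$, $\rD$ and $\rB$ the least rank of a PAT of $(A,B)$, of a scaling of it, and of a game best-response equivalent to it. The minima range over real games. Clearly $\rD\leq\rP$ and $\rB\leq\rP$.

The additive terms are handled by the next lemma, which is essentially contained in \cite{hg,phg}. For $N\in\R^{m\times n}$, let $N^\circ$ have the entries $n_{ij}-n_{i1}-n_{1j}+n_{11}$.

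\begin{lemma}\label{lem:shift}
Let $P$ and $Q$ have $m$ and $n$ columns, and let the kernel of each be spanned by $\vec 1$. Then
\[
\min_{\vec u,\vec v}\rank(N+\vec 1\vec u^\T+\vec v\vec 1^\T)=\rank N^\circ=\rank(PNQ^\T)
=\rank\begin{bmatrix}N&\vec 1\\ \vec 1^\T&0\end{bmatrix}-2 .
\]
\end{lemma}
\begin{proof}
Adding $\vec 1\vec u^\T+\vec v\vec 1^\T$ to $N$ does not change $PNQ^\T$, so the minimum is at least $\rank(PNQ^\T)$. The matrix $N^\circ$ arises from such an addition, and its first row and column vanish. Since $P$ and $Q$ are injective on vectors with first entry zero, $\rank N^\circ=\rank(PNQ^\T)$. In the bordered matrix, row and column operations turn $N$ into $N^\circ$. The first row and column are then unit vectors, and they clear the rest of the border. \qed
\end{proof}

\subsection{Computational Tools}
Besides the polynomial solvability of linear programs (LPs), we use three published results.
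\begin{enumerate}
\item[(T1)] An LP with a fixed number of variables and $s$ constraints can be solved in $O(s)$ arithmetic operations and comparisons \cite{megiddo}.
\item[(T2)] An NE of a rational game of rank at most $1$, possibly degenerate, can be found in polynomial time \cite{adsul}.
\item[(T3)] Fix $d$. Given rational polynomials in $d$ variables, one can list all sign vectors that they take on $\R^d$, with a sample point for each, in time polynomial in their number, degree and bit length \cite[Chapter~13]{bpr}.
\end{enumerate}
The coordinates of a sample point lie in one real number field $\Q(\xi)$ with a description of polynomial size. Arithmetic, comparison and rational approximation in this field take time polynomial in the size of the operands and the number of bits requested. An \emph{algebraic} output is one given in this form.

\section{A Fast Algorithm to Compute Scaled Zero-Sum Games}\label{sec:linear}
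Subtracting $\vec 1A_{(1)}$ from $A$ and $B^{(1)}\vec 1^\T$ from $B$ does not change the set of scalings. In this section we therefore assume that the first row of $A$ and the first column of $B$ vanish.

\begin{theorem}\label{thm:linear}
We have $\rD=0$ if and only if there are positive numbers $\gamma$, $x_2,\dots,x_m$ and $y_2,\dots,y_n$ such that
\begin{equation}\label{eq:zero}
b_{ij}x_i+a_{ij}y_j=b_{1j}\gamma+a_{i1}\qquad\text{for all } i,j\geq2 .
\end{equation}
This can be decided, and a zero-sum scaling computed, in $O(mn)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
Let $N=AD_{\vec y}+D_{\vec x}B$. By Lemma~\ref{lem:shift}, we need $N^\circ=0$. This condition is homogeneous, so we may put $y_1=1$ and $x_1=\gamma$, which gives \eqref{eq:zero}. A solution yields the zero-sum scaling $(Z,-Z)$ with $Z=AD_{\vec y}-\vec 1N_{(1)}$.

Join $x_i$ and $y_j$ ($i,j\geq2$) by an edge if $a_{ij}b_{ij}\neq0$, and compute a spanning forest. Let $\lambda_c$ be the root variable of component $c$. The equations of the forest express each variable of $c$ as an affine function of $(\lambda_c,\gamma)$. After substitution, each equation in \eqref{eq:zero} and each positivity constraint involves only $\gamma$ and at most one $\lambda_c$.

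The constraints of component $c$ define a convex set in the $(\lambda_c,\gamma)$-plane. We compute its projection on the $\gamma$-axis in time linear in the number of these constraints. First solve the equations. If their solution set is empty, a point or a line, then one pass over the inequalities suffices. Otherwise the convex set is an open polygon. An LP in three variables, which maximizes the least slack, tests whether it is empty. If it is not, then two LPs over its closure give the ends of its projection, which is an open interval. By (T1), these LPs take linear time.

Finally, intersect all the projections with the constraints on $\gamma$ alone. The system is solvable exactly when the intersection is nonempty. For any $\gamma$ in it, one more pass finds the $\lambda_c$. There are $O(mn)$ constraints in total. \qed
\end{proof}

\section{Games of Fixed Rank Through a Diagonal Scaling}\label{sec:scale}
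Both equivalences lead to the same algebraic problem. Let $S$ and $T$ be rational matrices whose rows and columns are indexed by ordered sets $E$ and $F$. For $\vec z=(\vec x,\vec y)\in\R^E\times\R^F$, put
\begin{equation}\label{eq:M}
M(\vec z)=D_{\vec x}S+TD_{\vec y}.
\end{equation}
We describe all $\vec z$ for which $M(\vec z)$ has small rank.

\begin{definition}[Chart]
A chart with $d$ parameters consists of a set $\Theta\subseteq\R^d$, given by sign conditions on rational polynomials, and vectors $\vec z^0,\dots,\vec z^\ell$ of rational functions whose denominators do not vanish on $\Theta$. The vectors $\vec z^1,\dots,\vec z^\ell$ must have pairwise disjoint supports. The image of the chart is
\[
\Big\{\vec z^0(\theta)+\sum_{c=1}^\ell\lambda_c\vec z^c(\theta):\theta\in\Theta,\ \lambda_1,\dots,\lambda_\ell\in\R\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:charts}
Fix $k$. Suppose we are given $S$, $T$ and a list of equalities between pairs of coordinates of $\vec z$. In polynomial time one can compute charts with at most $3k$ parameters such that the union of their images is
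\[
\{\vec z:\rank M(\vec z)\leq k\text{ and }\vec z\text{ satisfies the equalities}\}.
\]
Each chart comes with sets $I\subseteq E$ and $J\subseteq F$ of a common size $r\leq k$. On its image, $M$ has rank $r$ and $M_{I,J}$ is nonsingular. Its vectors $\vec z^1,\dots,\vec z^\ell$ vanish in the coordinates $\vec x_I$ and $\vec y_J$.
\end{theorem}
\begin{proof}
Choose $I$ and $J$ of size $r\leq k$, and let $\delta=\det M_{I,J}$. Below, $e$ ranges over $E\setminus I$ and $f$ over $F\setminus J$. Where $\delta\neq0$, the matrix $M$ has rank $r$ if and only if all the bordered minors $\delta\,m_{ef}-M_{e,J}\operatorname{adj}(M_{I,J})M_{I,f}$ vanish. The row $M_{e,J}$ is affine in $x_e$, and the column $M_{I,f}$ is affine in $y_f$. These conditions therefore have the form
\begin{equation}\label{eq:minor}
c_{ef}x_ey_f+g_{ef}x_e+h_{ef}y_f+l_{ef}=0,
\end{equation}
where the coefficients are polynomials in $(\vec x_I,\vec y_J)$. Moreover,
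\[
c_{ef}=-S_{e,J}\operatorname{adj}(M_{I,J})\,T_{I,f},
\]
so the matrix $C=(c_{ef})$ always has rank at most $r$.

A \emph{guess} consists of $I$, $J$, a set $J'\subseteq F\setminus J$ of at most $r$ columns, and a map $\tau:J'\to(E\setminus I)\cup\{\infty\}$. There are polynomially many guesses. The parameter vector $\theta$ of a guess consists of $\vec x_I$, $\vec y_J$ and the variables $x_{\tau(f)}$ with $\tau(f)\neq\infty$. It has at most $3k$ entries.

To \emph{split} a set of parameter values by a family of rational functions is to divide it, using (T3), into the nonempty \emph{cells} on which all their numerators and denominators have constant sign. We call a variable \emph{pinned} once it is expressed as a rational function of $\theta$. The entries of $\theta$ are pinned from the start. For each guess we perform four steps, treating every cell separately.

\smallskip\noindent\textbf{Step 1.} Split by $\delta$ and the $c_{ef}$, and discard the cells with $\delta=0$. If $x_e$ is not a parameter and some $f\in J'$ has $e<\tau(f)$ and $c_{ef}\neq0$, take the first such $f$ and pin $x_e=-h_{ef}/c_{ef}$.

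\smallskip\noindent\textbf{Step 2.} Split by the functions $c_{ef}x_e+h_{ef}$ with $x_e$ pinned. If one of them is nonzero for a given $f$, take the first such $e$ and pin
\[
y_f=-\frac{g_{ef}x_e+l_{ef}}{c_{ef}x_e+h_{ef}}.
\]
Discard the cell if there is a pair with $c_{ef}\neq0$ in which neither $x_e$ nor $y_f$ is pinned.

\smallskip\noindent\textbf{Step 3.} Each equation \eqref{eq:minor}, and each listed equality, is now affine in at most two unpinned variables. Split by the coefficients of these equations. Join two unpinned variables if they occur in one equation with nonzero coefficients. Along a spanning forest, express each variable of component $c$ as an affine function of the root variable $\lambda_c$.

\smallskip\noindent\textbf{Step 4.} Each equation now reads $\alpha\lambda_c+\alpha'=0$ for a single $c$, or $\alpha'=0$, where $\alpha$ and $\alpha'$ depend only on $\theta$. Split by these coefficients and by the $2\times2$ determinants of pairs of equations with the same $c$. Consistency of the equations is then constant on each cell, and we discard the inconsistent cells. If an equation for $c$ has $\alpha\neq0$, substitute $\lambda_c=-\alpha'/\alpha$. The other $\lambda_c$ are free.

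\smallskip
Each remaining cell gives a chart, because different components share no variable. All the equations hold on its image, and it has the stated properties with respect to $I$ and $J$.

We next show that no solution is lost. Let $(\vec x,\vec y)$ satisfy the equalities and have $\rank M=r\leq k$. Choose $I,J$ of size $r$ with $\delta\neq0$, and evaluate all coefficients at this solution. For every column $f$, define
\[
\tau^*(f)=\min\{e:\ c_{ef}\neq0\ \text{ and }\ c_{ef}x_e+h_{ef}\neq0\},
\]
where $\min\emptyset=\infty$. Scan the columns of $C$ in order of nonincreasing $\tau^*$, and keep a column if it is not in the span of those kept before. Let $J'$ be the set of kept columns, and let $\tau$ be the restriction of $\tau^*$ to $J'$. This is a guess, since $|J'|=\rank C\leq r$.

At the parameter value given by our solution, Step~1 assigns the true values by the definition of $\tau^*$, and Step~2 does so by \eqref{eq:minor}. We claim that
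\begin{equation}\label{eq:claim}
c_{ef}\neq0\ \text{ and }\ e\leq\tau^*(f)\quad\Longrightarrow\quad x_e\text{ is pinned.}
\end{equation}
Indeed, column $f$ of $C$ lies in the span of the columns $f'\in J'$ with $\tau(f')\geq\tau^*(f)$. Hence one of these has $c_{ef'}\neq0$, and $e\leq\tau(f')$. If $e=\tau(f')$, then $x_e$ is a parameter. If $e<\tau(f')$, then $x_e$ is pinned by the end of Step~1. This proves \eqref{eq:claim}.

If $\tau^*(f)$ is finite, then \eqref{eq:claim} applies to $e=\tau^*(f)$, and Step~2 pins $y_f$. If $\tau^*(f)=\infty$, then every $x_e$ with $c_{ef}\neq0$ is pinned. So the cell survives Step~2. Steps~3 and~4 preserve all solutions, and therefore $(\vec x,\vec y)$ lies in the image of a chart.

It remains to bound the running time. The functions in Steps~1 and~2 have degree bounded in terms of $k$. Step~3 composes at most $|E|+|F|$ affine maps, which amounts to multiplying that many $2\times2$ matrices of polynomials of bounded degree. As there are at most $3k$ variables, the results have polynomial degree and size. By (T3), each of the four splits of a cell takes polynomial time and produces polynomially many cells. \qed
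\end{proof}

\subsection{Algorithmic Implications for Scaling}
\begin{lemma}\label{lem:positive}
Given a chart with a bounded number of parameters, one can decide in polynomial time whether its image contains a positive vector, and compute an algebraic one if so.
\end{lemma}
\begin{proof}
Fix $\theta$. A coordinate $v$ outside the supports of $\vec z^1,\dots,\vec z^\ell$ requires $z^0_v>0$. The other coordinates give, for each $c$, a separate system $z^0_v+\lambda_cz^c_v>0$ in the one unknown $\lambda_c$. This system is solvable if and only if $z^0_v>0$ whenever $z^c_v=0$, and $z^c_uz^0_v-z^c_vz^0_u>0$ whenever $z^c_u>0>z^c_v$. Split $\Theta$ by all these functions and test one sample point of each cell. \qed
\end{proof}

\begin{theorem}\label{thm:scale}
For every fixed $k$, one can decide in polynomial time whether a game has $\rD\leq k$. If it does, an algebraic scaling of rank at most $k$ is computed.
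\end{theorem}
\begin{proof}
Take
\[
S=\begin{bmatrix}B&\vec 0\\ \vec 1^\T&0\end{bmatrix},\quad
T=\begin{bmatrix}A&\vec 1\\ \vec 0^\T&0\end{bmatrix},\quad\text{so that}\quad
M=\begin{bmatrix}AD_{\vec y}+D_{\vec x}B&\ y_{n+1}\vec 1\\ x_{m+1}\vec 1^\T&0\end{bmatrix},
\]
where $\vec x$ and $\vec y$ denote the first $m$ and $n$ variables. By Lemma~\ref{lem:shift}, $\rD\leq k$ if and only if $\rank M\leq k+2$ for some positive values of all the variables. Apply Theorem~\ref{thm:charts}, and then apply Lemma~\ref{lem:positive} to every chart. With $N=AD_{\vec y}+D_{\vec x}B$, the additive terms are those that turn $N$ into $N^\circ$. \qed
\end{proof}

\section{Games of Low Rank Through Best-Response Equivalence}\label{sec:br}
We begin with rank $0$, where duality suffices. The use of Farkas' lemma for best-response equivalence is due to Morris and Ui \cite{mu}.

\begin{theorem}\label{thm:br0}
A game has $\rB=0$ if and only if there is a matrix $Z$ for which
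\begin{equation}\label{eq:farkas}
(Z-A)_{(i)}-(Z-A)_{(l)}\geq\sum_{h}\mu_{ilh}\,(A_{(i)}-A_{(h)})\qquad\text{for all }i,l
\end{equation}
has a solution $\mu\geq0$, and so does the same system with $(-Z^\T,B^\T)$ in place of $(Z,A)$. Thus one LP decides whether $\rB=0$ and finds an equivalent game $(Z,-Z)$.
\end{theorem}
\begin{proof}
By Farkas' lemma, \eqref{eq:farkas} is solvable if and only if
\begin{equation}\label{eq:gap}
(Z\vec q)_i-(Z\vec q)_l\geq(A\vec q)_i-(A\vec q)_l\qquad\text{for all }i,l\text{ and }\vec q\in R_i .
\end{equation}
The right side is nonnegative, and it is positive when $l\notin\beta_A(\vec q)$. So \eqref{eq:gap} implies $Z\sim A$. Conversely, if $Z\sim A$, then the left side is nonnegative, and it is positive whenever the right side is. Every sufficiently large multiple of $Z$ then satisfies \eqref{eq:gap} at the finitely many vertices of the regions, and hence throughout. The same argument applies to player~2. \qed
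\end{proof}

For higher rank we need a parametrization of the equivalent games. Call row $i$ \emph{essential} if $\beta_A(\vec q)=\{i\}$ for some $\vec q$, and \emph{idle} if $R_i=\emptyset$. A matrix is \emph{clean} if every row is essential or idle, and a game is clean if $A$ and $B^\T$ are. A game is \emph{reduced} if all pure strategies of both players are essential.

For a clean matrix $A$, the \emph{best-response graph} $G_A$ has the essential rows as vertices. Distinct rows $i$ and $l$ are adjacent if $\beta_A(\vec q)=\{i,l\}$ for some $\vec q>\vec 0$. Vertices and edges are found by LPs. Let $E$ be the edge set, oriented arbitrarily, and let $P\in\R^{E\times m}$ have the row $(\vec e_i-\vec e_l)^\T$ for the edge $(i,l)$. Define $F$ and $Q\in\R^{F\times n}$ in the same way from $B^\T$.

We call $\vec x\in\R^E$ \emph{admissible} if $D_{\vec x}PA=PA'$ for some $A'$, and $\vec y\in\R^F$ admissible if $BQ^\T D_{\vec y}=B'Q^\T$ for some $B'$. In the rest of this section, $M$ is the matrix \eqref{eq:M} with
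\[
S=PAQ^\T,\qquad T=PBQ^\T,
\]
and $\mathcal L$ is the linear space $\{PNQ^\T:N\in\R^{m\times n}\}$.

\begin{theorem}\label{thm:formula}
\begin{enumerate}
\item[(a)] In a clean game, $\rB$ is the minimum of $\rank M(\vec x,\vec y)$ over positive admissible $\vec x,\vec y$. From any such pair one computes, in polynomial time, a best-response equivalent game $(A',B')$ of rank $\rank M(\vec x,\vec y)$ with $PA'=D_{\vec x}PA$ and $B'Q^\T=BQ^\T D_{\vec y}$.
\item[(b)] A nondegenerate game is clean. In such a game, admissibility is equivalent to a list of equalities between coordinates that is computable in polynomial time.
\item[(c)] In a reduced game, $\vec x$ and $\vec y$ are both admissible if and only if $M(\vec x,\vec y)\in\mathcal L$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $(A',B')$ be best-response equivalent to $(A,B)$. Lemma~\ref{lem:weights}(a) gives positive admissible $\vec x,\vec y$ with $M(\vec x,\vec y)=P(A'+B')Q^\T$. The rank of this matrix is at most $\rank(A'+B')$.

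Conversely, let $\vec x,\vec y$ be positive and admissible. Summing along spanning trees defines the essential rows of $A'$ and the essential columns of $B'$. Both graphs are connected by Lemma~\ref{lem:path}, so Lemma~\ref{lem:shift} applies to the block of essential rows and columns. After adding constants to the columns of $A'$ and to the rows of $B'$, this block of $A'+B'$ has rank $\rank M(\vec x,\vec y)$.

Let $\kappa$ exceed twice the absolute value of every entry defined so far. Add $\kappa$ to the defined entries of $A'$ in idle columns, and to those of $B'$ in idle rows. Fill in the remaining entries so that $A'+B'$ vanishes outside the essential block, using $a'_{ij}=b'_{ij}=0$ when $i$ and $j$ are both idle. Now each idle row is entrywise strictly below each essential row in $A'$, and the same holds for the columns of $B'$. By Lemma~\ref{lem:weights}(b), $(A',B')$ is best-response equivalent to $(A,B)$.

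(b) By Lemma~\ref{lem:nondeg}, the game is clean and each set $\beta_A(\vec q)$ is a clique of affinely independent rows. Write $x_{il}$ for the weight of the edge $\{i,l\}$. We list the equalities $x_{il}=x_{lh}=x_{hi}$ for all distinct $i,l,h$ with $R_i\cap R_l\cap R_h\neq\emptyset$. If $\vec x$ is admissible, then for such a triple
\begin{equation}\label{eq:triangle}
x_{il}(A_{(i)}-A_{(l)})+x_{lh}(A_{(l)}-A_{(h)})+x_{hi}(A_{(h)}-A_{(i)})=\vec 0^\T,
\end{equation}
and affine independence forces the equalities. Conversely, the equalities make $\vec x$ constant on the edges within each $\beta_A(\vec q)$. Every column of $D_{\vec x}PA$ then satisfies the hypothesis of Lemma~\ref{lem:local}, so $\vec x$ is admissible. Player~2 is treated in the same way.

(c) If both vectors are admissible, then $M=P(A'+B')Q^\T\in\mathcal L$. Conversely, let $M\in\mathcal L$. Let $\vec\omega\in\R^E$ be the signed incidence vector of a closed walk within some $\beta_A(\vec q)$, and put $\vec\rho^\T=\vec\omega^\T D_{\vec x}PA$. Since $\vec\omega^\T P=\vec 0^\T$, we have
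\[
\vec\rho^\T Q^\T=\vec\omega^\T(M-TD_{\vec y})=\vec 0^\T .
\]
The graph of player~2 is connected and contains all $n$ columns, so $\vec\rho$ is a multiple of $\vec 1$. Also $\vec\rho^\T\vec q=0$, because $PA\vec q$ vanishes on the edges of the walk. Hence $\vec\rho=\vec 0$, and Lemma~\ref{lem:local} shows that $\vec x$ is admissible. The argument for $\vec y$ is symmetric. \qed
\end{proof}

\subsection{Algorithmic Implications for Best-Response Equivalence}
\begin{theorem}\label{thm:brk}
In each of the following cases, one can decide in polynomial time whether $\rB\leq k$, and compute an algebraic equivalent game of rank at most $k$ if so:
\begin{enumerate}
\item[(a)] the game is nondegenerate and $k$ is fixed;
\item[(b)] the game is reduced, possibly degenerate, and $k=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:formula}(a,b), Theorem~\ref{thm:charts} and Lemma~\ref{lem:positive}.

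For (b), by Theorem~\ref{thm:formula}(a,c), we seek $\vec z>\vec 0$ with $\rank M(\vec z)\leq1$ and $M(\vec z)\in\mathcal L$. The last condition may couple the free variables $\lambda_c$ of a chart, so we run two searches.

\smallskip\noindent\textbf{Search 1.} Compute the charts of Theorem~\ref{thm:charts} for $k=1$ with no equalities. For each chart and each $c\geq1$, make $\lambda_c$ an additional parameter and impose
\[
M\big(\vec z^0(\theta)+\lambda_c\vec z^c(\theta)\big)\in\mathcal L,\qquad M\big(\vec z^{c'}(\theta)\big)=0\quad\text{for all }c'\notin\{0,c\}.
\]
If $\ell=0$, impose only $M(\vec z^0(\theta))\in\mathcal L$. The result is a chart with at most four parameters, and we apply Lemma~\ref{lem:positive} to it.

\smallskip\noindent\textbf{Search 2.} For all $e,e'\in E$ and $f_0\in F$ with $s_{ef_0}s_{e'f_0}\neq0$, define $\vec w\in\Q^F$ by
\begin{equation}\label{eq:cand}
w_f=\begin{cases}s_{ef}/s_{ef_0}&\text{if }t_{ef}=0,\\ s_{e'f}/s_{e'f_0}&\text{if }t_{ef}\neq0.\end{cases}
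\end{equation}
Solve the LP $\vec z\geq\vec 1$, $M(\vec z)=\vec u\vec w^\T\in\mathcal L$ in the unknowns $\vec z$ and $\vec u$. Then repeat with the players exchanged, that is, for $M^\T=D_{\vec y}T^\T+S^\T D_{\vec x}$.

\smallskip
Both searches take polynomial time and return only valid solutions. Suppose that a solution $\vec z^*$ exists. It lies in the image of some chart, at a parameter value $\theta$ that we now fix. If $M(\vec z^c)\neq0$ for at most one $c\geq1$, then Search~1 succeeds.

Otherwise the chart has $r=1$, say $J=\{f_0\}$, and column $f_0$ of $M(\vec z^0)$ is nonzero. The matrix $\sum_{c\geq0}\lambda_cM(\vec z^c)$ has rank at most $1$ whenever $\lambda_0\neq0$, and hence always, by continuity. These matrices form a linear space that contains $M(\vec z^*)$. If the sum of two rank-1 matrices has rank at most $1$, then they have the same column space or the same row space. Our linear space is thus the union of two subspaces: the matrices with columns in the column space of $M(\vec z^0)$, and those with rows in its row space. It therefore equals one of them. By symmetry, assume that all its members have the form $\vec u\vec w^\T$ for one vector $\vec w$, normalized by $w_{f_0}=1$.

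Take two of the vectors $\vec z^c$ with $c\geq1$, say $(\vec x,\vec y)$ and $(\vec x',\vec y')$, whose matrices $\vec u\vec w^\T$ and $\vec u'\vec w^\T$ are nonzero. Since $y_{f_0}=y'_{f_0}=0$, column $f_0$ gives $u_e=x_es_{ef_0}$ and $u'_e=x'_es_{ef_0}$ for every $e$. Choose $e$ and $e'$ with $u_e\neq0$ and $u'_{e'}\neq0$. The supports are disjoint, so $x'_e=0$ and $u'_e=0$. Now consider any $f\in F$.
\begin{itemize}
\item If $t_{ef}=0$, then entry $(e,f)$ of the first matrix reads $x_es_{ef}=x_es_{ef_0}w_f$.
\item If $t_{ef}\neq0$, then entry $(e,f)$ of the second matrix gives $y'_f=0$. Its entry $(e',f)$ then reads $x'_{e'}s_{e'f}=x'_{e'}s_{e'f_0}w_f$.
\end{itemize}
So $\vec w$ is the vector \eqref{eq:cand}, and a large multiple of $\vec z^*$ is feasible in Search~2. \qed
\end{proof}

\subsection{Two Simple Examples}
Let $Z$ be an invertible $n\times n$ matrix, and let $\vec y>\vec 0$ have distinct entries. The game $(ZD_{\vec y},\vec u\vec w^\T-Z)$ has $\rD\leq1$. For every $\gamma>0$, the matrix $A+\gamma B=Z(D_{\vec y}-\gamma I)+\gamma\vec u\vec w^\T$ has rank at least $n-2$. The additive terms lower the rank by at most $2$, so $\rP\geq n-4$.

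For the second example, let both players choose among points $s_1<\dots<s_n$ on a line, where the gaps $g_i=s_{i+1}-s_i$ are distinct. Let
\[
a_{ij}=-|s_i-s_j|,\qquad b_{ij}=|i-j|+u_iw_j .
\]
The best responses of player~1 are the medians of $\vec q$, whatever the gaps are. Replacing $s_i$ by $i$ shows that $\rB\leq1$. On the other hand, taking differences of consecutive rows and columns turns $A+\gamma B$ into $2(D_{\vec g}-\gamma I)$ plus a matrix of rank at most $1$. By Lemma~\ref{lem:shift}, $\rP\geq n-3$.

\section{An Algorithm to Compute Exact Nash Equilibria}\label{sec:solve}
Two obstacles remain. The input game need not be reduced, and the equivalent game may have irrational entries, whereas (T2) takes rational input. Algorithm~\ref{alg:solve} removes the first by deleting strategies. It removes the second by the standard device of rounding a very accurate approximate equilibrium with an LP (see \cite{ey}).

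For nonempty $U\subseteq[m]$ and $V\subseteq[n]$, let $\mathrm{LP}(U,V)$ minimize $\varepsilon\geq0$ over mixed strategies $\vec p$ and $\vec q$ with supports contained in $U$ and $V$, subject to
\begin{align*}
(A\vec q)_i&\geq(A\vec q)_l-\varepsilon&&(i\in U,\ l\in[m]),\\
(B^\T\vec p)_j&\geq(B^\T\vec p)_l-\varepsilon&&(j\in V,\ l\in[n]).
\end{align*}
The optimum is attained at a vertex. Cramer's rule therefore gives an explicit $\varepsilon_0>0$ of polynomial bit length, independent of $U$ and $V$, such that every positive optimum exceeds $\varepsilon_0$.

\begin{algorithm}[ht]
\caption{Algorithm for solving a game with $\rD\leq1$ or $\rB\leq1$}\label{alg:solve}
\begin{algorithmic}[1]
\Procedure{ExactNE}{$A,B$}
\State Search for a scaling $(A',B')$ of rank at most $1$ (Theorem~\ref{thm:scale})
\If{there is none}
\State Delete inessential strategies, one at a time, until $(A,B)$ is reduced
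\State Search for an equivalent $(A',B')$ of rank at most $1$ (Theorem~\ref{thm:brk}(b))
\State If there is none, report ``$\rD\geq2$ and $\rB\geq2$'' and \textbf{exit}
\EndIf
\State Round $(A',B')$ to a rational game $(\hat A,\hat B)$ of rank at most $1$, within $\varepsilon_0/2$
\State Compute an NE of $(\hat A,\hat B)$ by (T2), and let $U,V$ be its supports
\State \textbf{return} optimal strategies of $\mathrm{LP}(U,V)$, with zeros for deleted strategies
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solve}
On every rational game, Algorithm~\ref{alg:solve} runs in polynomial time. It either returns an exact rational NE or correctly reports that $\rD\geq2$ and $\rB\geq2$. In particular, it solves every game with $\rD\leq1$ or $\rB\leq1$.
\end{theorem}
\begin{proof}
We first justify the deletions. If row $i$ is not essential, then $\beta_A(\vec q)\setminus\{i\}$ is never empty. It is therefore the best response set after the deletion, both for $A$ and for every $A'\sim A$. The best responses of player~2 are merely restricted to a face of $\Delta_m$. Hence every NE of the smaller game is an NE of the larger one, and the deletion does not increase $\rB$. The same holds for columns. It follows that the report is correct whenever it is made. From now on, $(A,B)$ denotes the game after any deletions.

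Multiply $(A',B')$ by a positive constant so that its vectors $\vec x$ and $\vec y$ are at least $\vec 1$. Factor $A'+B'=\vec u\vec w^\T$ over $\Q(\xi)$, approximate $A',\vec u,\vec w$ by rational $\hat A,\hat{\vec u},\hat{\vec w}$, and put $\hat B=\hat{\vec u}\hat{\vec w}^\T-\hat A$. Polynomially many bits bring every entry of $(\hat A,\hat B)$ within $\varepsilon_0/2$ of $(A',B')$. An NE $(\hat{\vec p},\hat{\vec q})$ of $(\hat A,\hat B)$ is then an $\varepsilon_0$-WSNE of $(A',B')$.

We claim that $(A,B)$ has an $\varepsilon_0$-WSNE with the same supports. If $(A',B')$ is a scaling, let $\sigma=\vec y^\T\hat{\vec q}\geq1$ and $\vec q=D_{\vec y}\hat{\vec q}/\sigma$. For $i\in U$ and every $l$,
\[
(A\vec q)_l-(A\vec q)_i=\frac{(A'\hat{\vec q})_l-(A'\hat{\vec q})_i}{\sigma}\leq\varepsilon_0 .
\]
We reweight $\hat{\vec p}$ by $\vec x$ in the same way. If instead $(A',B')$ comes from Theorem~\ref{thm:brk}(b), then inequality \eqref{eq:regret} with $\vec x,\vec y\geq\vec 1$ shows that $(\hat{\vec p},\hat{\vec q})$ itself is an $\varepsilon_0$-WSNE of $(A,B)$.

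So the optimum of $\mathrm{LP}(U,V)$ is at most $\varepsilon_0$, and hence it is $0$. Its optimal strategies form an NE. Each step takes polynomial time. \qed
\end{proof}

\section{Hardness of the Unrestricted Problems}\label{sec:hard}
We now show that, unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:brk} does not extend to all games and Theorem~\ref{thm:scale} does not extend to unbounded $k$. The idea of encoding acyclicity by the signs and magnitudes of a rank-1 matrix is adapted from Gillis and Shitov \cite{gs}.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] For every fixed $k\geq1$, deciding whether $\rB\leq k$ is NP-hard.
\item[(b)] If $k$ is part of the input, deciding whether $\rD\leq k$ is NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
For $C\in\Q^{\nu\times\nu}$ and $\Omega\subseteq[\nu]^2$, let $\mathcal K$ be the set of real matrices that equal $C$ on $\Omega$ and are strictly below $C$ at every other position. Let $\rho$ be the least rank in $\mathcal K$. We first show that deciding $\rho\leq k$ is NP-hard for each $k\geq1$.

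It is NP-complete to decide whether the vertices of a loopless digraph on $[\nu]$ can be partitioned into two acyclic sets \cite{bokal}. Let $\Omega$ be the diagonal. Put $c_{st}=1$ if $s=t$ or $(s,t)$ is an arc, and $c_{st}=\nu+1$ otherwise. A matrix of rank at most $1$ with unit diagonal has entries $z_s/z_t$ for some nonzero numbers $z_s$. If it lies in $\mathcal K$, then $|z_s|<|z_t|$ for every arc $(s,t)$ whose ends have the same sign, so both sign classes are acyclic. Conversely, number two acyclic classes topologically, starting from $1$, and give them opposite signs. This yields a rank-1 member of $\mathcal K$. For $k>1$, take the direct sum of $C$ with the identity matrix of order $k-1$, and put all new positions in $\Omega$.

(a) We build a game with $\rB=\rho$. Its columns are $0,\dots,\nu$, and its rows are $0,\dots,\nu$ and $g_0,\dots,g_\nu$. The payoffs are as follows.
\begin{itemize}
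\item Row $0$ is zero in both matrices.
\item For $s,t\in[\nu]$, put $a_{s0}=b_{s0}=0$ and $b_{st}=c_{st}$. Put $a_{st}=0$ if $(s,t)\in\Omega$, and $a_{st}=-1$ otherwise.
\item Row $g_t$ is $-\vec 1^\T$ in $A$ and $\vec e_t^\T$ in $B$.
\end{itemize}
In a nonpositive matrix with a zero row, the best responses to $\vec q$ are the rows that vanish on the support of $\vec q$. Hence $A'\sim A$ if $A'-\vec 1A'_{(0)}$ has the sign pattern of $A$. The converse follows by considering pure $\vec q$.

Column $t$ of $B$ is the unique best response to $g_t$. By adjusting the weights of the rows $g_t$, any two columns can be made the only best responses to some $\vec p>\vec 0$. So $B^\T$ is clean and its graph is complete. The columns of $B$ are linearly independent. By Lemma~\ref{lem:weights}(a) and the triangle identity \eqref{eq:triangle}, $B'^\T\sim B^\T$ therefore implies $B'=\gamma B+\vec v\vec 1^\T$ with $\gamma>0$.

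For a best-response equivalent game $(A',B')$, form $(A'+B')^\circ$ with respect to row $0$ and column $0$. By the last two paragraphs, its $[\nu]\times[\nu]$ block lies in $\gamma\mathcal K$. Lemma~\ref{lem:shift} gives $\rB\geq\rho$. Conversely, let $K\in\mathcal K$. Obtain $B'$ by adding $1$ to all entries of $B$ in the rows $g_t$. Let $A'$ equal $-B'$ in these rows, $K-C$ on $[\nu]\times[\nu]$, and $0$ elsewhere. This game is best-response equivalent to $(A,B)$, and $A'+B'$ is $K$ padded with zeros. Thus $\rB=\rho$.

(b) Let $\ell$ be the number of positions $(s,t)\notin\Omega$. For each of them, give a matrix $X$ the column $-\vec e_s$ and a matrix $Y$ the column $\vec e_t$. Then $\mathcal K$ consists of the matrices $C+X\Lambda Y^\T$ with $\Lambda$ positive diagonal. Put
\[
A_0=\begin{bmatrix}0&0\\0&-I_\ell\end{bmatrix},\qquad B_0=\begin{bmatrix}C&X\\Y^\T&0\end{bmatrix},
\]
and obtain $(A,B)$ by adding a zero first row and column to both. By Lemma~\ref{lem:shift}, $\rD$ is the least rank of
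\[
D_{\vec x}^{-1}(A_0D_{\vec y}+D_{\vec x}B_0)=\begin{bmatrix}C&X\\Y^\T&-\Lambda^{-1}\end{bmatrix}
\]
over $\vec x,\vec y>\vec 0$, and $\Lambda$ ranges over all positive diagonal matrices. By the Schur complement, this rank is $\ell+\rank(C+X\Lambda Y^\T)$. Hence $\rD=\ell+\rho$. \qed
\end{proof}

Part (a) is consistent with Theorem~\ref{thm:solve}, because deleting strategies can lower $\rB$. Algorithm~\ref{alg:solve} may thus solve a game without determining whether $\rB\leq1$.

\section{Conclusion}
In this paper, we carried rank reduction from positive affine transformations over to diagonal scaling and to best-response equivalence. Scaling to any fixed rank is decidable in polynomial time. So is best-response equivalence to rank $0$ in all games, and to any fixed rank in nondegenerate games. Every game that is equivalent in either sense to a game of rank at most $1$ can be solved exactly in polynomial time, even though one of these two classes is NP-hard to recognize.

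The algorithms that rely on Theorem~\ref{thm:charts} have large exponents, and we have not run numerical experiments. We have also treated the two equivalences separately. We do not know the complexity of rank reduction when they may be composed.

\appendix
\section{Some Auxiliary Results on Best-Response Graphs}\label{sec:aux}
This appendix adapts known polyhedral facts to our setting. Edge weights that close up around faces are a classical description of the deformations of a polytope \cite{mcmullen}. For weighted payoff differences in games see \cite{mu}, and for equivalent forms of nondegeneracy see \cite{vs}. In the first three lemmas, $A$ is clean.

\begin{lemma}\label{lem:path}
Let $\vec q\in\Delta_n$, let $i\in\beta_A(\vec q)$, and let $l$ be essential. Then $G_A$ has a path from $l$ to $i$ along which the payoff against $\vec q$ does not decrease. In particular, $G_A$ is connected, and so is its subgraph on $\beta_A(\vec q)$.
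\end{lemma}
\begin{proof}
Let $\Pi$ be the convex hull of the rows of $A$ plus the nonpositive orthant. This is a pointed polyhedron. Its nonempty bounded faces are the optimal faces of the objectives $\vec q'>\vec 0$, and such a face is the convex hull of the rows in $\beta_A(\vec q')$. These rows are essential because $A$ is clean. Each essential row is the unique best response to some positive strategy, so the essential rows are distinct vertices of $\Pi$. Hence $G_A$ is the graph of vertices and bounded edges of $\Pi$.

The objective $\vec q$ is bounded above on $\Pi$, so the simplex method leads from $l$ to an optimal vertex along improving bounded edges. The optimal face is a pointed polyhedron, and its graph is therefore connected. We continue within it to $i$. \qed
\end{proof}

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item[(a)] If $A'\sim A$, then $PA'=D_{\vec x}PA$ for some $\vec x>\vec 0$.
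\item[(b)] Let $PA'=D_{\vec x}PA$ with $\vec x\geq\eta\vec 1$ and $\eta>0$. For $i\in\beta_A(\vec q)$ and essential $l$,
\begin{equation}\label{eq:regret}
(A'\vec q)_i-(A'\vec q)_l\geq\eta\,\big((A\vec q)_i-(A\vec q)_l\big).
\end{equation}
If, in addition, the idle rows of $A$ are idle in $A'$, then $A'\sim A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\beta_A(\vec q)=\{i,l\}$ with $\vec q>\vec 0$, and extend $\beta_A$ and $\beta_{A'}$ to positive vectors by homogeneity. Near $\vec q$ in $\R^n$, all best responses lie in $\{i,l\}$. The linear forms $A_{(i)}-A_{(l)}$ and $A'_{(i)}-A'_{(l)}$ thus vanish at $\vec q$ and have the same sign near $\vec q$. The first is nonzero, so the second is a positive multiple of it.

(b) Along the path of Lemma~\ref{lem:path}, the increments of $A\vec q$ are nonnegative. The increments of $A'\vec q$ are the same numbers multiplied by entries of $\vec x$. Summing gives \eqref{eq:regret}. It follows that, among the essential rows of $A$, the maximizers of $A'\vec q$ are exactly the rows in $\beta_A(\vec q)$. This proves the last statement. \qed
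\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $\vec\phi\in\R^E$ has signed sum zero along every closed walk of $G_A$ that stays within a single set $\beta_A(\vec q)$. Then $\vec\phi\in\ColSpan(P)$.
\end{lemma}
\begin{proof}
If $\vec q\in R_i\cap R_l$, let $\psi(i,l)$ be the signed sum of $\vec\phi$ along a path from $i$ to $l$ within $\beta_A(\vec q)$. Such a path exists by Lemma~\ref{lem:path}, and by hypothesis the sum does not depend on the path. It does not depend on $\vec q$ either. Indeed, for $\vec q,\vec q'\in R_i\cap R_l$ we have
\[
\beta_A\big((\vec q+\vec q')/2\big)=\beta_A(\vec q)\cap\beta_A(\vec q'),
\]
so one path serves both. Moreover, $\psi(i,l)+\psi(l,h)+\psi(h,i)=0$ whenever $R_i\cap R_l\cap R_h\neq\emptyset$. Thus $\psi$ is a $1$-cocycle on the nerve of the nonempty regions.

By the nerve theorem \cite{bjorner}, the nerve of a finite family of compact convex sets is homotopy equivalent to their union. Here the union is $\Delta_n$, so every $1$-cocycle is a coboundary. Hence $\psi(i,l)=\pi_i-\pi_l$ for some $\vec\pi\in\R^m$. Since $\psi$ agrees with $\vec\phi$ on the edges, $\vec\phi=P\vec\pi$. \qed
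\end{proof}

\begin{lemma}\label{lem:nondeg}
In a nondegenerate game, the rows in any set $\beta_A(\vec q)$ are affinely independent. Every nonempty subset of $\beta_A(\vec q)$ equals $\beta_A(\vec q')$ for some $\vec q'>\vec 0$.
\end{lemma}
\begin{proof}
Let $U=\beta_A(\vec q)$, and let $V$ be the support of $\vec q$. Take a vertex $\bar{\vec q}$ of the polytope of strategies in $\bigcap_{i\in U}R_i$ with support contained in $V$. Let $\bar U\supseteq U$ be its best responses and $\bar V\subseteq V$ its support.

Suppose that $\vec d$ is supported in $\bar V$, that $\vec 1^\T\vec d=0$, and that $A\vec d$ is constant on $\bar U$. Then $\bar{\vec q}\pm\varepsilon\vec d$ lie in the polytope for small $\varepsilon$, so $\vec d=\vec 0$. Hence the differences between one row of $A_{\bar U,\bar V}$ and its other $|\bar U|-1$ rows have rank at least $|\bar V|-1$. Nondegeneracy gives $|\bar V|\geq|\bar U|$, so these differences are linearly independent. Consequently, the rows of $A_{U,V}$ are affinely independent.

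Now let $\emptyset\neq U_0\subseteq U$. Put $d_j=1$ for $j\notin V$. By the affine independence, we can choose the entries $d_j$ with $j\in V$ so that $A\vec d$ is constant on $U_0$ and smaller by $1$ on $U\setminus U_0$. For small $\varepsilon>0$, the normalization of $\vec q+\varepsilon\vec d$ is the required $\vec q'$. \qed
\end{proof}

\end{document}
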